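# An Exact Envelope for the Locking Tongues of a Sinusoidally Modulated Oscillator Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the phase equation $\phi'=d+(a+b\cos f\tau)\sin\phi$, obtained by Park and Ermentrout for two slightly detuned $\lambda$–$\omega$ oscillators under a slow sinusoidal modulation. Its $n$th tongue is the range of detunings $d$ in which the pair slips $n$ cycles per modulation period. We ask how strongly each tongue attracts. For $a,b>0$ we derive two exact monotone envelopes for the contraction rate, one for odd and one for even $n\ge1$, and show that every such tongue touches its envelope. It follows that no tongue closes, that the peak rates form a single decreasing sequence after an explicit normalization, and that no even tongue attracts at a rate above $a$. For $n\ge1$ the peak rate increases strictly with $b$. We also find the asymptotics for large $n$ and for $f\to0$. When $d<b-a$, the frozen-parameter prediction of the peak rate holds in the slow limit for odd tongues and fails for even ones.

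## 1 Introduction

Two weakly coupled oscillators with a small frequency mismatch either lock or drift past each other. If a slow signal modulates their interaction, they can also lock to the signal, slipping a fixed number of cycles in each of its periods. Such a state can be observed only if it attracts quickly enough.

Park and Ermentrout [1] extended weak coupling theory to slowly varying parameters. For a detuned pair of $\lambda$–$\omega$ oscillators with modulation $q=q_0+q_1\cos f\tau$, their equation for the phase difference is

$$\frac{d\phi}{d\tau}=d+(a+b\cos f\tau)\sin\phi,\qquad a=2(\kappa q_0-1),\quad b=2\kappa q_1. \tag{1}$$

They computed the borders of the regions with zero slips and one slip per period. Let $\rho=\lim\phi(\tau)/\tau$, and call $D_n=\{d\ge0:\rho=nf\}$ the $n$th *tongue*. In the interior of $D_n$ one solution, periodic modulo $2\pi$, attracts its neighbors at an exponential rate $\gamma(d)$. At the ends $\gamma=0$, except possibly at $d=0$. Write $h_n=\max_{D_n}\gamma$. How do the peak rates $h_n$ compare, and does a deeper modulation always raise them?

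Most earlier work modulates the detuning, as in the overdamped Josephson junction [2]. Tongues then occur only at integers [3], and they pinch to points repeatedly as the amplitude grows [4]. A modulated coupling with a second harmonic is studied in [5]. When $a=0$, equation (1) is equivalent to a Dirac equation with a cosine potential, or to a Whittaker–Hill equation. In that case it is known that exactly the odd tongues are open [6, 7]. Djakov and Mityagin found their asymptotic widths, and also treated Hill potentials made of two cosines [7, 8]. For $a\ne0$ the Hill potential of (1) is not of that form.

We show that for all $a,b,f>0$ the numbers

$$\sigma_n=\tanh\frac{\pi h_n}{2f}\quad(n\text{ odd}),\qquad \sigma_n=\frac{\tanh(\pi h_n/2f)}{\tanh(\pi a/2f)}\quad(n\text{ even}) \tag{2}$$

satisfy

$$1=\sigma_0>\sigma_1>\sigma_2>\cdots>0.$$

Moreover, for $n\ge1$, $\sigma_n$ increases strictly from $0$ to $1$ as $b$ goes from $0$ to $\infty$. We know of no earlier proof of the ordering or of the monotonicity, even for the odd tongues at $a=0$.

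In Section 2 we relate (1) to an auxiliary linear equation with a positive potential. In Section 3 we derive the envelope and the ordering, and then treat slow modulation, the dependence on amplitude, and tongues of high order. The origins and limits of the method are discussed in Section 4.

## 2 Methods

### 2.1 Tongues and the Discriminant

The substitutions $\phi\to-\phi$, $\phi\to\phi+\pi$ and a shift by half a period let us assume $a\ge0$, $b>0$, $d\ge0$. Passing to $t=f\tau$ divides $a,b,d$ and all rates by $f$. We therefore set $f=1$, except in Section 3.3. Put $p(t)=a+b\cos t$, $\lambda=d^2/4$, and

$$H=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad S=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Equation (1) describes the direction $(\sin\frac\phi2,\cos\frac\phi2)$ of a solution of

$$v'=Av,\qquad A=\tfrac12(pH+dJ). \tag{3}$$

Let $\Delta$ be the trace of the monodromy of (3) over one period. For $d>0$, the system is equivalent to Hill's equation for its first component,

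$$-\psi''+\left(\tfrac14p^2+\tfrac12p'\right)\psi=\lambda\psi. \tag{4}$$

The operator equals $(\partial+p/2)(-\partial+p/2)$ and is nonnegative. Zeros of $\psi$ are the times at which $\phi$ crosses a multiple of $2\pi$, always upward. So the tongues are the closures of the instability intervals of (4), collapsed ones included. We use the following classical facts [6, 9].

- **(H1)** The tongues $D_0<D_1<\cdots$ are compact intervals, possibly points, and $(-1)^n\Delta\ge2$ on $D_n$. Between $D_n$ and $D_{n+1}$ lies a nonempty open *band*, on which $|\Delta|<2$ and $n<\rho<n+1$.
- **(H2)** For $n\ge1$, the values of $\lambda$ at the ends of $D_n$ are the $n$th and $(n+1)$st periodic ($n$ even) or antiperiodic ($n$ odd) eigenvalues of (4). The right end of $D_0$ gives the first periodic eigenvalue.
- **(H3)** The function $\Delta$ is entire in $\lambda$ and decreasing on $D_0$. Its derivative has exactly one zero in each $D_n$ with $n\ge1$, and this zero is simple. In horizontal strips of the $d$-plane, $\Delta=2\cos\pi d+O(1/|d|)$.

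The period map of (1) is the projective action of the monodromy, so

$$(-1)^n\Delta=2\cosh\pi\gamma\quad\text{on }D_n. \tag{5}$$

At $d=0$ the system (3) is diagonal and $\Delta=2\cosh\pi a$. Hence $h_0=a$.

If $d\le a-b$, no solution crosses $\phi=-\pi/2$ upward, so $\rho=0$. Thus all bands, and all tongues with $n\ge1$, lie in the region

$$d>(a-b)_+ :=\max(a-b,0). \tag{6}$$

### 2.2 An Auxiliary Equation

For $d>0$ consider

$$\chi''=U(x)\chi,\qquad U(x)=\frac14\left(b^2e^x+\frac{d^2}{1-e^{-x}}-a^2\right). \tag{7}$$

The coefficient has period $2\pi i$ and poles at $2\pi i\mathbb Z$. The shift $(T\chi)(x)=\chi(x+2\pi i)$ acts on the solutions in $\operatorname{Re}x>0$. It preserves the Wronskian $W(\chi,\tilde\chi)=\chi\tilde\chi'-\chi'\tilde\chi$, so $\det T=1$.

**Lemma 1.** $\operatorname{tr}T=\Delta$.

*Proof.* Both sides are entire in $\lambda$, so we may assume that $d$ lies in a band. Take a Floquet solution $\psi$ of (4), and write its non-real multiplier as $e^{\pi a+2\pi i\nu}$. Then $\nu\notin\mathbb Z$.

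The function $u=e^{-(at+b\sin t)/2}\psi$ satisfies $u''+pu'+\lambda u=0$. It has an expansion $\sum_{k\in\nu+\mathbb Z}u_ke^{ikt}$ with bounded coefficients, and

$$(k^2-iak-\lambda)u_k=\tfrac{ib}{2}\big[(k-1)u_{k-1}+(k+1)u_{k+1}\big].$$

Hence $m_j=\sup_{|l|\ge j}|u_{\nu+l}|$ obeys $m_j\le Cm_{j-1}/j$ for large $j$. After enlarging $C$, this gives $m_j\le C^{j+1}/j!$.

Set $c_k=(ib/2)^ku_k/\Gamma(k)$. Then $|c_{\nu+j}|\le C_1^{j+1}/j!^2$ and $|c_{\nu-j}|\le C_1^{j+1}$ for $j\ge0$. So $F(\xi)=\sum c_k\xi^k$ converges for large $|\xi|$ and is not identically zero. The recurrence becomes

$$(k^2-iak-\lambda)c_k=-\tfrac{b^2}{4}c_{k-1}+k(k+1)c_{k+1},$$

which says that

$$(\xi-1)F''+(1-ia)F'+\left(\tfrac{b^2}{4}-\tfrac{\lambda}{\xi}\right)F=0.$$

Substitution shows that $e^{-iax/2}F(1-e^x)$ solves (7) for large $\operatorname{Re}x$. It is an eigenvector of $T$ with eigenvalue $e^{\pi a+2\pi i\nu}$. The two monodromies share an eigenvalue and both have determinant one. ∎

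Near $x=0$, the function $U-\lambda/x$ is analytic. There is an analytic solution $E(x)=x+O(x^2)$. Every solution $\chi$ has a finite limit $\chi(0)=W(\chi,E)$, and $\chi-\lambda\chi(0)E\log x$ is analytic. Continuation once counterclockwise around $0$ is therefore

$$N\chi=\chi+2\pi i\lambda\,\chi(0)E. \tag{8}$$

In the variable $s=be^{x/2}$, equation (7) reads

$$\chi_{ss}+\frac{\chi_s}{s}=\left(1+\frac{d^2}{s^2-b^2}-\frac{a^2}{s^2}\right)\chi.$$

Infinity is an irregular singular point of rank one. By [10, Ch. 7, §2], there is a unique solution with

$$\chi_0\sim\sqrt{\pi/(2s)}\;e^{-s}\qquad(s\to\infty,\ |\arg s|\le\tfrac{3\pi}{2}-\delta) \tag{9}$$

for every $\delta>0$, and this relation may be differentiated. By uniqueness, $\chi_0$ is real for $x>0$. Put $\chi_j=T^j\chi_0$ and define

$$Q=d\,\chi_0(0)\in\mathbb R,\qquad P=d\,\chi_1(0)\in\mathbb C.$$

**Lemma 2.** In the region (6), $\chi_0$ is positive and decreasing on $[0,\infty)$. The function $Q(a,b,d)$ is positive, strictly increasing in $d$, and nonincreasing in $a$.

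*Proof.* Since $e^{-x}+(1-e^{-x})=1$, the Cauchy–Schwarz inequality gives

$$4U\ge(b+d)^2-a^2>0\qquad(x>0). \tag{10}$$

The solution $\chi_0$ is positive and decreasing near infinity, and convex wherever it is positive. It therefore stays positive and decreasing down to $x=0$.

Raising $d$ or lowering $a$ replaces $U$ by some $\tilde U\ge U$. The Wronskian $W(\chi_0,\tilde\chi_0)$ has derivative $(\tilde U-U)\chi_0\tilde\chi_0\ge0$ and vanishes at infinity, so it is nonpositive. Thus $\tilde\chi_0/\chi_0$ decreases to its limit $1$, and $\tilde\chi_0(0)\ge\chi_0(0)$. The factor $d$ in $Q$ makes the increase strict. ∎

### 2.3 A Quadratic Identity

**Lemma 3.** For $b,d>0$,

$$2\operatorname{Re}P=Q\Delta,\qquad |P|^2-Q^2=2\cosh\pi a-\Delta. \tag{11}$$

*Proof.* Write $g_j=\chi_j(0)$. Lemma 1 and the Cayley–Hamilton theorem give $g_{j+1}+g_{j-1}=\Delta g_j$. Reflection in the real axis gives $g_{-1}=\bar g_1$. This proves the first identity.

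Let $T_-$ be the shift by $2\pi i$ on solutions in $\operatorname{Re}x<0$. Its trace can be computed along any vertical segment of length $2\pi$ in that half-plane. Since $U\to-a^2/4$ as $\operatorname{Re}x\to-\infty$, the trace is $2\cosh\pi a$.

Let $C_j$ denote continuation from the right half-plane to the left through the strip $2\pi j<\operatorname{Im}x<2\pi(j+1)$. Then $T_-C_0=C_{-1}T$ and $C_{-1}^{-1}C_0=N$. So $T_-$ is conjugate to $N^{-1}T$. By (8),

$$2\cosh\pi a=\Delta-2\pi i\lambda\,(TE)(0). \tag{12}$$

The shift $T$ sends $s$ to $e^{i\pi}s$. From (9), $\chi_1\sim-i\sqrt{\pi/(2s)}\,e^{s}$ on the real axis, and so $W(\chi_0,\chi_1)=-i\pi/2$. Comparing Wronskians with $\chi_0$ and $\chi_1$ gives

$$E=\frac{2i}{\pi}(g_0\chi_1-g_1\chi_0).$$

Using the recurrence for $g_j$ twice, we get

$$(TE)(0)=\frac{2i}{\pi}(g_0g_2-g_1^2)=\frac{2i}{\pi}(|g_1|^2-g_0^2).$$

Insert this in (12) and use $4\lambda=d^2$. ∎

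## 3 Results

### 3.1 The Envelope

In the region (6), define $r_+\ge r_->0$ by

$$\sinh r_\pm=e^{\pm\pi a/2}/Q. \tag{13}$$

**Theorem 1.** Let $a\ge0$ and $b>0$. At every point of the region (6) there is a real $\eta$ with

$$\tfrac12\Delta=\cosh r_+\cosh r_-\cos\eta-\sinh r_+\sinh r_-. \tag{14}$$

For every $n\ge1$,

$$\pi\gamma\le r_+-(-1)^nr_-\quad\text{on }D_n, \tag{15}$$

and equality holds at some point $e_n\in D_n$.

*Proof.* By (11),

$$|1+QP|^2=1+2Q^2\cosh\pi a+Q^4=Q^4\cosh^2r_+\cosh^2r_-,$$

and $\operatorname{Re}(1+QP)=1+Q^2\Delta/2$. This gives (14) with $\eta=\arg(1+QP)$. Consequently

$$-\cosh(r_++r_-)\le\tfrac12\Delta\le\cosh(r_+-r_-),$$

and (15) follows from (5). Where $P$ is real, one of these two bounds is attained, and the sign of $\Delta$ decides which. It remains to find a zero of $\operatorname{Im}P$ in $D_n$.

Fix $a$, and now allow $b\ge0$ in (6). By (10), equation (7) has exactly one solution $\chi$ that is bounded on $(0,\infty)$ and has $\chi(1)=1$. It is positive and decreasing. Put

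$$\omega(b,d)=(T\chi)(0)/\chi(0),$$

which equals $P/Q$ when $b>0$.

The function $\omega$ is continuous. Indeed, Taylor's formula and $\chi(2)>0$ give $0<-\chi'(1)\le1+\max_{[1,2]}U$. Along a convergent sequence of parameters, every limit of $\chi'(1)$ defines a nonnegative nonincreasing solution, which must be the bounded one. So $\chi$ depends continuously on the parameters, and so do the Wronskians of $\chi$ and $T\chi$ with $E$.

When $b=0$ we have $\rho=\sqrt{d^2-a^2}$, and $\chi$ is $e^{-\rho x/2}$ times a power series in $e^{-x}$. Hence $\omega=e^{-i\pi\rho}$. When $b>0$ and $d$ lies in a band, (11) gives

$$(\operatorname{Im}P)^2=2\cosh\pi a-\Delta+Q^2(1-\Delta^2/4)>0.$$

By (H2) the band edges are continuous in $b$, so the set $\{(b,d):b\ge0,\ n<\rho<n+1\}$ is connected. On it $\operatorname{Im}\omega$ never vanishes, and so has the sign $(-1)^{n+1}$ found at $b=0$. Thus $\operatorname{Im}P$ has opposite signs on the two bands adjacent to $D_n$, and it vanishes in $D_n$. ∎

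### 3.2 Ordering of the Tongues

**Theorem 2.** If $a,b>0$, the numbers (2) satisfy

$$1=\sigma_0>\sigma_1>\sigma_2>\cdots>0.$$

In particular, every tongue has positive width, and

$$h_1>h_3>h_5>\cdots,\qquad a=h_0>h_2>h_4>\cdots.$$

If $a=0$ and $b>0$, the even tongues are points and $h_1>h_3>\cdots>0$.

*Proof.* By Lemma 2, $\Sigma(d)=\tanh\frac12(r_++r_-)$ is strictly decreasing, with values in $(0,1)$. From (13),

$$\frac{\tanh\frac12(r_+-r_-)}{\tanh\frac12(r_++r_-)}=\frac{\sinh r_+-\sinh r_-}{\sinh r_++\sinh r_-}=\tanh\frac{\pi a}{2}.$$

For $a>0$, both envelopes in (15) are therefore strictly decreasing. For either parity of $n\ge1$, Theorem 1 gives

$$\Sigma(e_n)\le\sigma_n\le\Sigma(\min D_n). \tag{16}$$

Since $e_n<\min D_{n+1}$, we obtain $0<\sigma_{n+1}<\sigma_n<1$. Also $\sigma_0=1$, because $h_0=a$. A tongue with $h_n>0$ contains an interval on which $|\Delta|>2$.

If $a=0$, then (16) still holds for odd $n$. For even $n\ge2$, $r_+=r_-$ forces $\Delta=2$ throughout $D_n$, and the same holds on $D_0$ since $h_0=0$. By analyticity these tongues are points. ∎

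### 3.3 Slow Modulation

We now restore $f$. With $p$ frozen and $|p|>d$, equation (1) has a stable equilibrium that attracts at the rate $\sqrt{p^2-d^2}$. For $|p|<d$ the phase drifts with mean speed $\sqrt{d^2-p^2}$. Freezing the parameter thus predicts the contraction rate and rotation number

$$\Lambda(d)=\frac1{2\pi}\int_0^{2\pi}\!\sqrt{(p^2-d^2)_+}\,dt,\qquad \Omega(d)=\frac1{2\pi}\int_0^{2\pi}\!\sqrt{(d^2-p^2)_+}\,dt.$$

**Theorem 3.** Fix $a\ge0$, $b>0$ and $d_*>(a-b)_+$. Let $f\to0$ and $nf\to\Omega(d_*)$. Then $D_n$ shrinks to $d_*$, and

$$h_n\to\Lambda(d_*)\quad(n\text{ odd}),\qquad h_n\to\min\{a,\Lambda(d_*)\}\quad(n\text{ even}).$$

The two limits differ exactly when $d_*<b-a$.

*Proof.* The Hill operator is now $-f^2\partial^2+p^2/4+fp'/2$. By Weyl's law (Dirichlet–Neumann bracketing), it has $(\Omega(d)+o(1))/f$ periodic eigenvalues below $d^2/4$, and likewise for antiperiodic ones. Since $\Omega$ is strictly increasing in the region (6), (H2) shows that $D_n$ shrinks to $d_*$.

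*The limit of $Q$.* Let $U$ be given by (7) with the unscaled $a,b,d$. We claim that

$$-f\log Q\!\left(\tfrac af,\tfrac bf,\tfrac df\right)\to L(d):=b-\int_0^\infty\left(\sqrt U-\tfrac b2e^{x/2}\right)dx. \tag{17}$$

Here $\chi_0''=f^{-2}U\chi_0$. Put $m=-\chi_0'/\chi_0>0$. On $[\delta,\infty)$ the function $U$ is positive and $U^{-1/4}(U^{-1/4})''$ is integrable. The Liouville–Green theorem [10, Ch. 6, §§2–3] and the normalization (9) give $m(\delta)=O(1/f)$ and

$$-f\log\chi_0(\delta)\to be^{\delta/2}-\int_\delta^\infty\left(\sqrt U-\tfrac b2e^{x/2}\right)dx.$$

Near zero, use $m^2=f^{-2}U+m'$ and $U\le C/x$. Integration by parts yields

$$\int_0^\delta x^{1/2}m^2\,dx\le\delta^{1/2}\big(2Cf^{-2}+m(\delta)\big).$$

By Cauchy–Schwarz, $\limsup f\int_0^\delta m\,dx\le2\sqrt{C\delta}$. Letting $\delta\to0$ proves (17). The convergence is locally uniform in $d$, because $Q$ is monotone and $L$ is continuous. From (13),

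$$fr_\pm\to(L\pm\pi a/2)_+.$$

*Identification of the limit.* We show that

$$(L\pm\pi a/2)_+=R_\pm:=\frac12\int_{\pm p>d}\sqrt{p^2-d^2}\,dt, \tag{18}$$

where the integral is over one period. Put $z=\sqrt{e^x-1}$, $y=bz-d/z$ and $B=(b+d)^2-a^2$. Then $4U=y^2+B$ and $dx/(1-e^{-x})=2\,dy/\sqrt{y^2+4bd}$. Hence

$$L'(d)=-2d\int_0^\infty\frac{dy}{\sqrt{(y^2+4bd)(y^2+B)}}<0.$$

For $d<a+b$,

$$R_+'(d)=-d\int_d^{a+b}\frac{dp}{\sqrt{(p^2-d^2)(a+b-p)(p-a+b)}}.$$

The substitution $y^2=2b(a+b+d)(p-d)/(a+b-p)$ turns this into $L'(d)$.

At $d=a+b$ we have $R_+=0$ and $\sqrt U\,dx=(bz^2+d)\,dz/(1+z^2)$, which gives $L=-\pi a/2$. This proves (18) for the upper sign. If $a<b$, the same computation with $-a$ in place of $a$ proves it for the lower sign.

If $a\ge b$, then $R_-=0$. At $d=a-b$ we have $2\sqrt U\ge bz-d/z$, which gives $L\le\pi a/2$. Since $L$ decreases, (18) holds in this case too.

By Theorem 1, $h_n$ tends to $(R_++R_-)/\pi=\Lambda$ for odd $n$ and to $(R_+-R_-)/\pi$ for even $n$. If $d_*<b-a$, then $R_->0$, and (18) gives $R_+-R_-=\pi a<\pi\Lambda$. Otherwise $R_-=0$ and $\pi\Lambda=R_+\le\pi a$. ∎

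The heterogeneous example of [1] has $q_0=1.1$, $q_1=2$ and $\kappa=1$, so $a=0.2$ and $b=4$. For slow modulation and small detuning, its odd tongues have peak rates near $\Lambda(0)\approx2.55$. No even tongue has a rate above $0.2$, at any frequency.

### 3.4 Dependence on the Amplitude

We return to $f=1$.

**Lemma 4.** If $b,d>0$ and $|\Delta|>2$, then $\partial_d\Delta$ and $\partial_b\Delta$ do not both vanish.

*Proof.* Let $M(t)$ be the monodromy of (3) from $t$ to $t+2\pi$, and let $\Xi=XH+YS+ZJ$ be its traceless part. It is real, periodic and nonzero. The equation $\Xi'=[A,\Xi]$ reads

$$X'=dY,\qquad Y'=pZ-dX,\qquad Z'=pY. \tag{19}$$

Since $p$ is even and $SAS=-A$, we have $M(-t)=SM(t)^{-1}S$. So $X$ and $Z$ are even. Variation of constants gives $\delta\Delta=\int_0^{2\pi}\operatorname{tr}(M\,\delta A)\,dt$, and hence

$$\partial_d\Delta=-\int_0^{2\pi}Z\,dt,\qquad \partial_b\Delta=\int_0^{2\pi}X\cos t\,dt.$$

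Suppose both vanish. In terms of Fourier coefficients, $Z_0=X_1=0$. The first equation of (19) gives $Y_0=Y_1=0$, and the mean of the second gives $bZ_1=dX_0$. Define

$$\Xi^+=\tfrac12X_0H+\sum_{k\ge1}(X_kH+Y_kS+Z_kJ)e^{ikt}.$$

Then $\Xi^+$ also solves (19). In modes $k\ge1$ the equations are unchanged, and in modes $k\le-1$ they are trivial, both because $Y_0=Z_0=0$. In mode zero they reduce to $bZ_1=dX_0$ and $Y_1=0$.

A periodic solution of (19) commutes with $M$, which has distinct eigenvalues. Therefore $\Xi^+=c\,\Xi$ for a constant $c$. We have $c\ne0$, since $\Xi=\Xi^++\overline{\Xi^+}$. So $\Xi$ is real and has no negative modes, which makes it constant. Then $Y=Z=0$, and (19) gives $X=0$, a contradiction. ∎

**Theorem 4.** Let $n\ge1$, and suppose that $a>0$, or that $a=0$ and $n$ is odd. Then $\partial h_n/\partial b>0$ for all $b>0$, and $b\mapsto\sigma_n$ maps $(0,\infty)$ onto $(0,1)$. Thus $h_n$ increases to $\infty$ for odd $n$ and to $a$ for even $n$.

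*Proof.* By Theorem 2, $h_n>0$. By (H3), the peak lies at a simple zero of $\partial_d\Delta$, which moves smoothly with $b$. Along it,

$$\partial_b(2\cosh\pi h_n)=(-1)^n\partial_b\Delta,$$

and this is nonzero by Lemma 4. As $b\to0$, the tongue shrinks to $\sqrt{n^2+a^2}$ and $h_n\to0$. So the derivative is positive.

Now let $b\to\infty$. On the interval $|t-\pi/2|\le b^{-1/2}$, the potential in (4) is $O(b)$. Test functions supported there, the min–max principle and (H2) give $\max D_n=O(\sqrt b)$. For large $b$, Lemma 2 yields

$$Q(a,b,e_n)\le Q(0,b,b/2).$$

The right side tends to zero by (17) and (18), applied to the parameters $(0,1,\frac12)$ with $f=1/b$. Hence $\Sigma(e_n)\to1$, and $\sigma_n\to1$ by (16). ∎

### 3.5 Tongues of High Order

**Theorem 5.** Fix $a,b>0$ and $f=1$. As $n\to\infty$,

$$h_n=\frac{e^{\pi a/2}-(-1)^ne^{-\pi a/2}}{\pi}\left(\frac{eb}{4n}\right)^{n}\left(1+O\!\left(\frac{\log n}{n}\right)\right),$$

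and $D_n$ has width $2h_n(1+O(1/n))$.

*Proof.* The potential in (4) is bounded, so (H2) gives $d=n+O(1/n)$ on $D_n$. The same holds for $\mu=\sqrt{d^2-a^2}$. Write

$$U=\tfrac14\mu^2+U_1+U_2,\qquad U_1=\tfrac14b^2e^x,\quad U_2=\frac{\lambda}{e^x-1}.$$

With $U_2$ omitted, (7) is solved by the modified Bessel function $K_\mu(s)$. With $U_1$ omitted, it is solved by $e^{-\mu x/2}\Phi(x)$, where

$$\Phi(x)={}_2F_1(\beta,\bar\beta;1+\mu;e^{-x}),\qquad\beta=\tfrac12(\mu+ia).$$

Put $\ell_1=sK_{\mu-1}(s)/(2K_\mu(s))$ and $\ell_2=-\Phi'/\Phi$. These are positive and satisfy $\mu\ell_j+\ell_j^2-\ell_j'=U_j$. The product $\hat\chi=K_\mu(s)\Phi$ has the behavior (9), and

$$-\hat\chi'/\hat\chi=\tfrac12\mu+\ell_1+\ell_2,\qquad \hat\chi''=(U+2\ell_1\ell_2)\hat\chi.$$

Integrating the derivative of the Wronskian from infinity gives

$$\left(\log\frac{\chi_0}{\hat\chi}\right)'(x)=\int_x^\infty2(\ell_1\ell_2)(y)\,\frac{(\chi_0\hat\chi)(y)}{(\chi_0\hat\chi)(x)}\,dy.$$

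The quotient is at most $e^{-\mu(y-x)/2}$. Therefore

$$0\le\log\frac{\hat\chi(0)}{\chi_0(0)}\le\frac4\mu\int_0^\infty\ell_1\ell_2\,dx. \tag{20}$$

For large $\mu$, monotonicity in the order and the Bessel recurrence give

$$\ell_1\le\min\{s/2,\ s^2/(4\mu-4)\}.$$

The series for $\Phi$ has positive coefficients, so $\log\Phi$ is convex and $\ell_2'\le0$. Hence $\ell_2\le\min\{U_2/\mu,\sqrt{U_2}\}$. It follows that $\ell_1\ell_2=O(x^{-1/2})$ for $x\le1$, and $\ell_1\ell_2=O(\min\{1,\mu e^{-x/2}\})$ for $x\ge1$. The right side of (20) is thus $O(\log n/n)$.

Gauss's formula gives $\Phi(0)=\Gamma(1+\mu)/|\Gamma(1+\beta)|^2$. Also $K_\mu(b)=\frac12\Gamma(\mu)(2/b)^\mu(1+O(1/\mu))$. By Stirling's formula, uniformly on $D_n$,

$$Q=\left(\frac{4n}{eb}\right)^n\left(1+O\!\left(\frac{\log n}{n}\right)\right).$$

Theorem 1 and (13) now give $h_n$.

Finally, (H3) and Cauchy's estimate give $(-1)^n\partial_d^2\Delta=-2\pi^2(1+O(1/n))$ on $D_n$. From the peak to either end, $|\Delta|$ drops by $2\cosh\pi h_n-2=\pi^2h_n^2(1+O(h_n^2))$. Each end therefore lies at distance $h_n(1+O(1/n))$ from the peak. ∎

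## 4 Discussion

Formula (14) has the form of the two-passage approximation in Landau–Zener–Stückelberg interferometry [11], but it is exact at every amplitude and frequency. Its algebraic ingredients have a history. Lemma 1 is a Borel transform between two confluent Heun equations, a correspondence also known in gauge theory [12]. Identities like (11) describe the monodromy spaces of Painlevé equations [13], and occur as functional relations for the Mathieu and doubly confluent Heun equations [14, 15]. The splitting of Fourier modes in Lemma 4 descends from Ince's proof that the Mathieu gaps are open [16]. The additional steps here are the positivity (10), which makes the envelope monotone, and the proof that every tongue touches it. At $a=0$, the vanishing of the even factor in Theorem 5 agrees with [7].

The bound $\gamma\le a$ in even tongues depends on the waveform, and does not follow from its symmetries. Replace $\cos t$ by a square wave with values $\pm1$, and take $d^2=(b-a)^2+16$ with $ab>4$. On the half-period where $p=a-b$, the propagator of (3) is the identity. So $\Delta=2\cosh(\pi\sqrt{ab-4})$. This point lies in an even tongue, and its rate $\sqrt{ab-4}$ is unbounded in $b$.

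All of our theorems concern the reduced equation (1). At a fixed coupling strength in the original oscillators, the narrow tongues of Theorem 5 can be smaller than the error of the phase reduction. We have not proved monotonicity of $h_n$ in $f$, and we have not treated the quasi-periodic and stochastic modulations of [1].

## 5 Conclusion

For the sinusoidally modulated phase equation with $a,b>0$, the boundary value of one positive solution of (7) controls all the slipping tongues. Each of them is open, and each attracts more strongly at its peak as the modulation deepens. States with an odd number of slips per period can be made arbitrarily attracting. States with an even number never attract faster than the mean coupling $a$, however deep or slow the modulation is.
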